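# Online Learning with Balanced Knowledge Gradients: The Sharp Regret Constant at All Horizons at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We change the exploration coefficient of the ORKG algorithm of Lee and Powell. On $K$ arms with noise level $\sigma$, the new algorithm has regret at most $C_\delta\,\sigma\sqrt{(K-1)T}$ plus lower-order terms, simultaneously for all $T$, with probability $1-\delta$. Here $C_\delta$ depends only on $\delta$, and $C_\delta-\sqrt{2\ln(1/\delta)}\to0$ as $\delta\to0$. The leading term contains no smoothness constant and no factor $\ln K$, $\ln T$ or $\ln\ln T$. For every $K\ge2$, no algorithm can lower $C_\delta$ by more than an additive amount that vanishes with $\delta$, even at a single horizon known in advance. The same algorithm attains the Lai–Robbins constant in expectation.

**Keywords:** Knowledge Gradient · Time-Uniform Regret · Minimax Optimality

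## 1 Introduction

A learner who repeatedly picks one of $K$ uncertain alternatives pays for every poor pick, and often does not know when the process will end. The natural guarantee is then a single event of probability $1-\delta$ on which the regret is small at all times. We ask how strong this guarantee can be.

The knowledge gradient (KG) scores an alternative by the expected value of one more observation. It was developed for ranking and selection [5] and extended to online problems with a known horizon or discount factor [15]. Lee and Powell [14] regularized it to obtain ORKG, which needs no horizon. Their main theorem bounds its regret in Gaussian multi-armed bandit (MAB) problems, with probability $1-\delta$, by

$$\sqrt{8KT\ln\frac{2KT}{\delta\pi_{T-1}}}\;L^{RKG}\sigma . \tag{1}$$

Here $\sum_t\pi_t=1$, and $L^{RKG}\ge1$ is a smoothness constant. They suggest that tighter bounds exist.

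More is known outside the KG family. MOSS [2] and its anytime version [4] have expected regret $O(\sqrt{KT})$, and this rate is compatible with asymptotic optimality [6]. Upper confidence rules built on confidence sequences [1, 8, 9] give time-uniform bounds, of order $\sqrt{KT\ln(K\ln T/\delta)}$ with iterated-logarithm widths. The trade-off between expected regret and its tail is studied in [16]. Lower bounds of order $\sqrt{KT\ln(1/\delta)}$ appear in [7] and [13, Ch. 17]. For two unit-variance arms, Bongole et al. [3] obtain $\sqrt{(T/2)\ln(1/(4\delta(1-\delta)))}$. These results do not determine the constant, or the price of asking for all horizons at once.

We show that this price vanishes at high confidence, for every number of arms. Our balanced ORKG algorithm (B-ORKG) replaces (1) by a time-uniform bound with leading term

$$\Big(\sqrt{2\ln(1/\delta)}+o(1)\Big)\,\sigma\sqrt{(K-1)T},$$

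where $o(1)$ tends to zero with $\delta$ and depends on nothing else (Theorem 1). A fixed-horizon lower bound has the same form (Theorem 2). We also show that the original coefficient cannot achieve this bound (Proposition 1), and that B-ORKG is asymptotically optimal in expectation (Theorem 3).

## 2 Problem Setting

The arms are $\mathcal X=\{1,\dots,K\}$ with $K\ge2$, and we write $d=K-1$. The $n$-th pull of arm $x$ returns $\mu^x+\sigma\zeta^x_n$. The variables $\zeta_n^x$ are independent, with $\mathbb Ee^{a\zeta_n^x}\le e^{a^2/2}$ for all real $a$. The noise level $\sigma$, called $\sigma^\epsilon$ in [14], is given to the algorithm. The model covers Gaussian arms of standard deviation at most $\sigma$, their clipped versions, and rewards in an interval of length $2\sigma$.

Let $x_t$ be the arm pulled at time $t=0,1,\dots$, let $C_{t+1}$ be its reward, and let $N_t^x$ count the pulls of $x$ before time $t$. With $\mu^*=\max_x\mu^x$ and $\Delta_x=\mu^*-\mu^x$, the regret is

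$$R_T=\sum_{t<T}\Delta_{x_t}=\sum_xN_T^x\Delta_x .$$

We use independent Gaussian beliefs with a non-informative prior. Once each arm has been pulled, $\bar\mu_t^x$ is the sample mean and $\bar\sigma_t^x=\sigma/\sqrt{N_t^x}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $f(\xi)=\xi\Phi(\xi)+\phi(\xi)$. The KG is

$$\nu_t^{KG,x}=\tilde\sigma_t^x\,f\!\left(-\frac{|\bar\mu_t^x-\max_{x'\ne x}\bar\mu_t^{x'}|}{\tilde\sigma_t^x}\right),\qquad \tilde\sigma_t^x=\frac{\bar\sigma_t^x}{\sqrt{1+N_t^x}} .$$

For $\kappa_R>0$, the standardized and regularized KG of [14] are

$$\kappa_t^x=\nu_t^{KG,x}/\bar\sigma_t^x,\qquad \nu_t^{RKG,x}=\bar\sigma_t^x\max\{\kappa_R,\kappa_t^x\}.$$

ORKG maximizes $\bar\mu_t^x+\rho_t\nu_t^{RKG,x}$, where

$$\rho_t=\frac{\sqrt{2\ln(2K/(\delta\pi_t))}}{\max\{\kappa_R,\min_{x'}\kappa_t^{x'}\}} . \tag{2}$$

We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $\ln_+a=(\ln a)_+$.

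## 3 Online Learning with Balanced KG

B-ORKG changes only the numerator of (2). Given $\delta\in(0,1)$, let $\gamma$ be the smallest number such that

$$\gamma\ge8\qquad\text{and}\qquad 50\,\gamma^{11}e^{-\gamma^2/2}\le\delta . \tag{3}$$

For example, $\delta=0.01$ gives $\gamma=8$. The new numerator is

$$b(t,n)=\sqrt{\frac{K}{K-1}\,\gamma^2+2\ln_+\frac{t}{(K-1)n}} .$$

The logarithmic term comes from anytime MOSS [2, 4]. The factor $K/(K-1)$ produces the sharp constant.

**Algorithm 1: B-ORKG**

1. Pull each arm once.
2. For $t=K,K+1,\dots$:
   - Compute $\kappa_t^x$ and $\nu_t^{RKG,x}$ for every arm.
   - Set $\rho_t^x=b(t,N_t^x)\big/\max\{\kappa_R,\min_{x'}\kappa_t^{x'}\}$.
   - Pull the arm with the largest index $I_t^x=\bar\mu_t^x+\rho_t^x\nu_t^{RKG,x}$, breaking ties by a fixed rule.
   - Update the belief about that arm.

**Theorem 1.** *Let $\Lambda_T=\sqrt{2\gamma^2+4\ln(2T/K)}$. On every instance, with probability at least $1-\delta$, B-ORKG satisfies, simultaneously for all $T\ge K$,*

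$$R_T\le\Big(\gamma+\frac{10}{\gamma}\Big)\sigma\sqrt{(K-1)T}+\Big(2+\frac1{2\kappa_R}\Big)\sigma K\Lambda_T+2\sum_x\Delta_x .$$

By (3), as $\delta\to0$,

$$\gamma+\frac{10}\gamma=\sqrt{2\ln(1/\delta)}+O\!\left(\frac{\ln\ln(1/\delta)}{\sqrt{\ln(1/\delta)}}\right). \tag{4}$$

The second term of the bound grows only like $\sqrt{\ln T}$, and the third reflects the cost of trying each arm once. For fixed $\kappa_R$, the first two terms together are $O(\sigma\sqrt{KT\ln(e/\delta)})$ throughout the range $T\ge K$.

The proof compares each poor arm, at its last pull, with one nearly optimal arm. The noise of that arm and the pooled noise of the poor arms share a single confidence budget. Section 4.2 shows that no division of this budget does more harm than the leading term allows. Section 4.3 shows that the budget needs checking at only finitely many time scales. All deferred proofs are in Appendix A.

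## 4 Theoretical Analysis

The algorithm is scale equivariant, so we take $\sigma=1$ in this section and in the appendix. Put

$$\varepsilon=\frac1\gamma,\qquad \theta=1-\varepsilon^2\ge\frac{63}{64},\qquad z=\gamma\sqrt\theta,\qquad c=\sqrt{K/d},\qquad \lambda=\frac{\phi(0)}{\kappa_R},$$

$$g(r)=\sqrt{2\ln_+r},\qquad \omega(r)=\sqrt{|\ln r|/2},\qquad S_n^x=\zeta_1^x+\dots+\zeta_n^x .$$

### 4.1 Size of the Exploration Term

The constant $L^{RKG}$ in (1) bounds a ratio that in fact equals 1 after $\lambda^2$ pulls. This is why $\kappa_R$ is absent from our leading term.

**Lemma 1.** *With $n=N_t^x$, we have $\rho_t^x\nu_t^{RKG,x}=L_t^x\,b(t,n)/\sqrt n$, where*

$$1\le L_t^x:=\frac{\max\{\kappa_R,\kappa_t^x\}}{\max\{\kappa_R,\min_{x'}\kappa_t^{x'}\}}\le\max\Big\{1,\frac\lambda{\sqrt n}\Big\}.$$

**Lemma 2.** *For all $t,n\ge1$,*

$$cz+\varepsilon\, g\Big(\frac t{dn}\Big)\le b(t,n)\le cz+\varepsilon+\varepsilon\sqrt{\frac t{dn}} .$$

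### 4.2 Balance of Noise and Exploration

In the next lemma, $M$ stands for the number of pulls of poor arms, $u$ for their standardized noise, and $v$ for the standardized underestimate of a good arm.

**Lemma 3.** *If $0\le M<T$ and $u^2+v^2\le z^2$, then*

$$u\sqrt M+cz\sqrt{dM}-\frac{(cz-v)M}{\sqrt{T-M}}\le z\sqrt{dT}.$$

*Proof.* Let $w=\sqrt{M/(T-M)}$. By Cauchy–Schwarz, $u\sqrt M+vM/\sqrt{T-M}\le zw\sqrt T$. The left side minus the right side is therefore at most

$$z\,(w-\sqrt d)\,(\sqrt T-c\sqrt M).$$

The first bracket increases in $M$ and the second decreases. Both vanish at $M=dT/K$, so their product is nonpositive. ∎

The value of $c$ that makes the two zeros coincide does not depend on $T$. Hence one coefficient serves every horizon.

### 4.3 One Event for All Horizons

Call a process $S$ with $S_0=0$ *sub-Gaussian* if $\exp(aS_n-a^2n/2)$ is a supermartingale for every $a>0$.

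**Definition 1.** *The excess of $S$ around the scale $h>0$ is*

$$\mathcal E(S,h)=\sup_{n\ge1}\Big(\frac{S_n}{\sqrt n}-\varepsilon\,\omega(n/h)\Big)_+ .$$

**Lemma 4.** *If $S$ is sub-Gaussian and $w\ge0$, then $\mathbb P(\mathcal E(S,h)^2>w)\le3\gamma^3e^{-\theta w/2}$.*

Label the arms so that $0=\Delta_1\le\dots\le\Delta_K$. Let $Y_k^m$ be the total noise in the first $k$ pulls of arms from $\{m+1,\dots,K\}$. Pulls that never occur contribute zero.

**Definition 2.** *Let $J=\lceil2\log_2\gamma\rceil$. For $1\le m\le d$ with $\Delta_{m+1}>0$, and $0\le j\le J$, set*

$$h_{m,j}=\frac{4^j\varepsilon^2}{\Delta_{m+1}^2},\qquad v_{m,j}=\min_{y\le m}\mathcal E(-S^y,h_{m,j}),\qquad u_{m,j}=\mathcal E(Y^m,h_{m,j}).$$

These scales depend on the instance and are used only in the analysis. There are finitely many, which avoids a factor $\ln\ln T$. The minimum over $m$ independent arms avoids a factor $\ln K$.

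**Lemma 5.** *With probability at least $1-\delta$, all of the following hold:*

- *(a) $v_{m,j}\le z$ for all $(m,j)$;*
- *(b) $u_{m,j}^2+v_{m,j}^2\le z^2+\varepsilon^2d$ for all $(m,j)$;*
- *(c) $\sum_x(\zeta^x_{N_T^x})_-\le K\Lambda_T$ for all $T\ge K$.*

## 5 Verification of Optimality

### 5.1 B-ORKG Compared to ORKG

A better analysis of the original coefficient could not remove the factor $\sqrt{\ln T}$ from (1).

**Proposition 1.** *Fix $K$, $\delta$ and $\kappa_R$. Run ORKG with the non-informative prior and the weights $\pi_t=6/(\pi^2(t+1)^2)$ proposed in [14]. There are Gaussian instances, one for each $T$, on which*

$$\mathbb P\Big(R_T\ge\tfrac15\sigma\sqrt{(K-1)T\ln T}\Big)\to1\qquad(T\to\infty).$$

### 5.2 B-ORKG Compared to All MAB Algorithms

**Theorem 2.** *Let $K\ge2$, $T\ge1$, $0<\delta\le10^{-3}$ and $q=\Phi^{-1}(1-\delta)$. Consider any algorithm, which may be randomized and may know $T$, $\delta$ and $\sigma$. There is an instance with Gaussian arms of variance $\sigma^2$, and gaps at most $4\sigma q\sqrt{(K-1)/T}$, on which*

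$$\mathbb P\Big(R_T\ge\Big(q-\frac2q\Big)\sigma\sqrt{(K-1)T}\Big)>\delta .$$

On these instances the last two terms of Theorem 1 are $o(\sqrt T)$. The best coefficient of $\sigma\sqrt{(K-1)T}$ therefore lies in

$$[\,q-2/q,\ \gamma+10/\gamma\,],$$

whether the guarantee is required at one large known horizon or at all horizons together. Both endpoints have the expansion (4). The length of this interval thus tends to zero with $\delta$, uniformly in $K$. For $K=2$, the lower bound is asymptotically twice that of [3].

Tuning for confidence does not affect the asymptotic expected regret.

**Theorem 3.** *For every $\delta$, every $\kappa_R$ and every instance, B-ORKG satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{\ln T}\le\sum_{x:\Delta_x>0}\frac{2\sigma^2}{\Delta_x}.$$

For Gaussian arms of variance $\sigma^2$, this matches the lower bound of Lai and Robbins [11] for algorithms whose expected regret is subpolynomial on every instance.

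## 6 Discussion

As in ORKG, the regularized KG of an arm reaches its floor after at most $\lambda^2$ pulls, and its index is an upper confidence bound from then on. Our proofs use KG only through Lemma 1. They therefore also cover the plain index $\bar\mu_t^x+b(t,N_t^x)\bar\sigma_t^x$, which corresponds to $\kappa_R\ge\phi(0)$.

The sharpness statement concerns small $\delta$, long horizons and the worst case under a common noise bound. We do not determine the exact constant at fixed $\delta$, or for a prescribed set of unequal variances. The polynomial factor in (3) is conservative, and we make no claim about empirical performance.

## 7 Conclusion

With one coefficient changed, regularized KG has leading regret term $\sigma\sqrt{2(K-1)T\ln(1/\delta)}$ at high confidence, at all horizons on a single event. An algorithm designed for one known horizon can do no better, for any number of arms.

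## A Proofs

### A.1 Proof of Lemmas 1 and 2

The function $f$ is positive and increasing, so $0<\kappa_t^x\le\phi(0)/\sqrt{n+1}$. Lemma 1 follows from the definitions.

For Lemma 2, let $r=t/(dn)$, so that $b^2=c^2\gamma^2+g(r)^2$. The lower bound is Cauchy–Schwarz against the unit vector $(\sqrt\theta,\varepsilon)$. For the upper bound,

$$b\le c\gamma+\frac{g(r)^2}{2c\gamma}\le c\gamma+\varepsilon\ln_+r\le c\gamma+\varepsilon\sqrt r,$$

and $c\gamma-cz=c/(\gamma+z)\le\varepsilon$. ∎

### A.2 Proof of Lemma 4

We stitch linear boundaries, as in [8]. We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches the level $A$ with probability at most $1/A$.

Fix $s>0$ and $a\ge0$, and consider the block of $n$ with $|\ln(n/s)|\le2\varepsilon$. On this block,

$$\sqrt n\cosh\varepsilon\ge\tfrac12\big(\sqrt s+n/\sqrt s\big).$$

Put $\tau=a/(\sqrt s\cosh\varepsilon)$. If $S_n\ge a\sqrt n$ for some $n$ in the block, then

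$$\tau S_n-\frac{\tau^2n}2\ge\frac{a^2}{2\cosh^2\varepsilon}\ge\frac{\theta a^2}2 .$$

By Ville's inequality, this has probability at most $e^{-\theta a^2/2}$.

For each integer $i\ge0$, the range $4\varepsilon i\le|\ln(n/h)|\le4\varepsilon(i+1)$ consists of two such blocks. On them, $(\sqrt w+\varepsilon\omega(n/h))^2\ge w+2\varepsilon^3i$. Therefore

$$\mathbb P(\mathcal E(S,h)^2>w)\le2\sum_{i\ge0}e^{-\theta w/2-\theta\varepsilon^3i}\le2\Big(1+\frac{\gamma^3}\theta\Big)e^{-\theta w/2}\le3\gamma^3e^{-\theta w/2}.\qquad∎$$

### A.3 Proof of Lemma 5

Write $Q=3\gamma^3$. We use $\theta z^2\ge\gamma^2-2$, and $J+1\le2\log_2\gamma+2\le\gamma$, which holds because $\gamma\ge8$.

**(a)** Fix $j$, and let $p=eQe^{-\gamma^2/2}\le1/2$. By Lemma 4 and independence of the arms, $\mathbb P(v_{m,j}>z)\le p^m$. The sum over $m$ is at most $2p\le17\gamma^3e^{-\gamma^2/2}$.

**(b)** Fix $(m,j)$ and drop the subscripts. Condition on the entire noise sequences of arms $1,\dots,m$, which determine $v$. The first $k-1$ increments of $Y^m$ then determine whether a $k$-th pull of the other arms occurs, and which arm it uses. That pull reveals a fresh noise variable. Hence $Y^m$ is conditionally sub-Gaussian, and Lemma 4 applies conditionally to $u$.

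Set $s=\varepsilon^2d$, $w=z^2+s$, $X=e^{\theta v^2/2}$ and $W=e^{\theta w/2}$. Lemma 4, applied to arm 1, gives $\mathbb P(X>a)\le Q/a$ for $a\ge1$. Thus

$$\mathbb P(u^2+v^2>w)\le\frac QW\,\mathbb E\min\{X,W\}\le\frac QW(1+Q\ln W)\le Q^2\Big(1+\frac w2\Big)e^{-\theta w/2}.$$

There are at most $d=\gamma^2s$ values of $m$. Moreover $1+w/2\le\gamma^2(1+s/2)$, and

$$s\Big(1+\frac s2\Big)e^{-\theta s/2}\le\frac2{e\theta}+\frac8{e^2\theta^2}\le2 .$$

The sum over $m$ is therefore at most $18e\,\gamma^{10}e^{-\gamma^2/2}\le49\gamma^{10}e^{-\gamma^2/2}$.

**(c)** Let $X_x=\sup_{n\ge1}\big(\tfrac12(\zeta_n^x)_-^2-2\ln(n+1)\big)_+$. A union bound gives $\mathbb P(X_x>a)\le e^{-a}$ for $a\ge0$, so $\mathbb Ee^{X_x/2}\le2$. By independence and Markov's inequality, $\sum_xX_x\le\gamma^2+2K$ except with probability at most $e^{-\gamma^2/2}$. When this inequality holds, concavity of the logarithm gives, for every $T\ge K$,

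$$\frac1K\sum_x(\zeta^x_{N_T^x})_-^2\le\gamma^2+4+4\ln(1+T/K)\le\Lambda_T^2 .$$

Cauchy–Schwarz yields (c).

Summing (a) and (b) over $j$, the total failure probability is at most

$$\big[\gamma(17\gamma^3+49\gamma^{10})+1\big]e^{-\gamma^2/2}\le50\gamma^{11}e^{-\gamma^2/2}\le\delta.\qquad∎$$

### A.4 Proof of Theorem 1

**Step 1: two elementary bounds.** Since $\ln r\le r/2$,

$$\omega(r)\le\tfrac12\max\{\sqrt r,1/\sqrt r\}. \tag{5}$$

Define the nonincreasing function $\chi(s)=\frac12+s^{-2/3}\sqrt{\frac23\ln_+(1/s)}$. For all $r,s,A>0$,

$$\frac{\omega(r)-g(s/r)}{\sqrt r}\le\chi(s),\qquad\int_0^A\chi(s)\,\mathrm ds\le\frac A2+4 . \tag{6}$$

For $r\ge1$, the first claim follows from (5). For $r<1$, its left side is positive only if $\ln(1/r)>4\ln(s/r)$, that is, only if $r>s^{4/3}$. In that case $\omega(r)/\sqrt r\le\chi(s)-\frac12$. The second claim holds because $\int_0^\infty(\chi-\frac12)=3\sqrt{\pi/2}<4$.

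**Step 2: choice of scale.** Work on the event of Lemma 5, and fix any $T\ge K$. Let $\eta=\varepsilon\sqrt{d/T}$, and let $m$ be the number of arms with $\Delta_x\le\eta$. If $m=K$, then $R_T\le\varepsilon\sqrt{dT}$ and we are done.

Otherwise $h_{m,0}<T/d$. Take the largest $j\le J$ with $h_{m,j}\le T/d$, and write $h,u,v$ for the quantities indexed by $(m,j)$. Let $y\le m$ attain the minimum defining $v$. For $x>m$ put $n_x=N_T^x-1$, and let

$$M=\sum_{x>m}n_x,\qquad \bar M=\sum_{x>m}N_T^x\le M+d .$$

Then $M<\bar M<T$, and

$$R_T\le\varepsilon\sqrt{dT}+\sum_x\Delta_x+\sum_{x>m}n_x(\Delta_x-\eta). \tag{7}$$

**Step 3: the last pull of a poor arm.** Let $x>m$ have $n_x\ge1$, and let $t_x\in[K,T-1]$ be the time of its last pull before $T$. Put $n=N_{t_x}^y\le T-M$. By Lemmas 1 and 2 and the definition of $v$,

$$I_{t_x}^y\ge\mu^y+\frac{cz-v}{\sqrt n}-\frac\varepsilon{\sqrt n}\Big[\omega\Big(\frac nh\Big)-g\Big(\frac{t_x}{dn}\Big)\Big].$$

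Lemma 5(a) gives $cz-v\ge0$. Applying (6) with $r=n/h$ and $s=t_x/(dh)$, we get

$$I_{t_x}^y\ge\mu^*-\eta+\frac{cz-v}{\sqrt{T-M}}-\frac\varepsilon{\sqrt h}\,\chi\Big(\frac{t_x}{dh}\Big).$$

On the other hand, $b(t_x,n_x)\le b(T,n_x)\le\Lambda_T$, so Lemma 1 gives

$$n_xI_{t_x}^x\le n_x\mu^x+S_{n_x}^x+\sqrt{n_x}\,b(T,n_x)+\lambda\Lambda_T .$$

Since $I_{t_x}^x\ge I_{t_x}^y$,

$$n_x(\Delta_x-\eta)\le S_{n_x}^x+\sqrt{n_x}\,b(T,n_x)+\frac{\varepsilon n_x}{\sqrt h}\chi\Big(\frac{t_x}{dh}\Big)-\frac{(cz-v)n_x}{\sqrt{T-M}}+\lambda\Lambda_T . \tag{8}$$

**Step 4: summation.** We sum the first three terms of (8) in turn. Arms with $n_x=0$ contribute nothing.

*Noise.* We have $\sum_{x>m}S_{n_x}^x=Y^m_{\bar M}-\sum_{x>m}\zeta^x_{N_T^x}$. By the definition of $u$ and (5),

$$Y^m_{\bar M}\le u\sqrt{\bar M}+\frac\varepsilon2\Big(\sqrt h+\frac{\bar M}{\sqrt h}\Big).$$

Let $u'=\sqrt{z^2-v^2}$. Lemma 5(b) gives $u\le u'+\varepsilon\sqrt d$, and hence

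$$u\sqrt{\bar M}\le u'\sqrt M+z\sqrt d+\varepsilon\sqrt{dT}.$$

Using $z\sqrt d\le K\Lambda_T/2$, $\sqrt h\le\sqrt{dT}$ and Lemma 5(c), we obtain

$$\sum_{x>m}S_{n_x}^x\le u'\sqrt M+\frac32\varepsilon\sqrt{dT}+\frac{\varepsilon\bar M}{2\sqrt h}+\frac32K\Lambda_T . \tag{9}$$

*Exploration.* There are at most $d$ summands, so Lemma 2 and Cauchy–Schwarz give

$$\sum_{x>m}\sqrt{n_x}\,b(T,n_x)\le cz\sqrt{dM}+2\varepsilon\sqrt{dT}. \tag{10}$$

*Early last pulls.* By time $t_x$, each arm $x'>m$ with $t_{x'}\le t_x$ has been pulled at least $n_{x'}$ times. So $t_x\ge\sum_{x':\,t_{x'}\le t_x}n_{x'}$. Order the arms by $t_x$ and use that $\chi$ is nonincreasing. With (6) and $h\le T/d$, this gives

$$\frac\varepsilon{\sqrt h}\sum_{x>m}n_x\chi\Big(\frac{t_x}{dh}\Big)\le\frac\varepsilon{\sqrt h}\int_0^M\chi\Big(\frac t{dh}\Big)\mathrm dt\le\frac{\varepsilon\bar M}{2\sqrt h}+4\varepsilon\sqrt{dT}. \tag{11}$$

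Combine (7)–(11) and apply Lemma 3 to the pair $(u',v)$:

$$R_T\le(z+8.5\,\varepsilon)\sqrt{dT}+\frac{\varepsilon\bar M}{\sqrt h}+\Big(\frac32+\lambda\Big)K\Lambda_T+\sum_x\Delta_x . \tag{12}$$

**Step 5: the remaining term.** If $j<J$, then $4h>T/d$, so $\bar M/\sqrt h\le2\sqrt{dT}$. Since $z\le\gamma-\varepsilon/2$, the coefficient of $\sqrt{dT}$ is at most $\gamma+10\varepsilon$.

If $j=J$, then

$$\frac{\varepsilon\bar M}{\sqrt h}=2^{-J}\bar M\Delta_{m+1}\le\varepsilon^2R_T.$$

Move this term to the left side of (12) and divide by $\theta$. Since $z/\theta=\gamma/\sqrt\theta\le\gamma+\varepsilon$ and $8.5/\theta\le9$, the coefficient is again at most $\gamma+10\varepsilon$.

In both cases the other terms are within the stated bound, because $(\frac32+\lambda)/\theta\le2+1/(2\kappa_R)$ and $1/\theta\le2$. The event of Lemma 5 does not depend on $T$, so the bound holds for all $T\ge K$ together. ∎

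### A.5 Proof of Proposition 1

Give arm 1 the mean $\Delta=\sqrt{d\ln T/T}$ and the other arms the mean 0. By the law of the iterated logarithm, with probability tending to one, $|S_n^x|\le\sqrt n\,(\ln T)^{1/4}$ for all $x$ and all $n\le T$.

On this event, suppose that $N_T^1>4T/5$, and consider the last pull of arm 1. At that time the numerator of (2) is $(2+o(1))\sqrt{\ln T}$. The bounds on $L_t^x$ in Lemma 1 also apply to ORKG, so arm 1 has index at most $(1+\sqrt5+o(1))\Delta$. Some other arm has at most $T/(5d)$ pulls, and its index is at least $(2\sqrt5-o(1))\Delta$. This is a contradiction for large $T$. Hence $R_T\ge T\Delta/5$. ∎

### A.6 Proof of Theorem 2

Let $\mathbb P_\mu$ be the law of the first $T$ rounds under unit-variance Gaussian arms with means $\mu$. Let $Z$ be an independent standard normal variable. The next lemma is a form of fully adaptive Gaussian composition [10, 17]. We include a proof.

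**Lemma 6.** *Let $D>0$. If $\sum_{t<T}(\mu^{x_t})^2\le D^2$ on an event $E$, then $\mathbb P_0(E)\le\Phi\big(\Phi^{-1}(\mathbb P_\mu(E))+D\big)$.*

*Proof.* Put $a_t=\mu^{x_t}\mathbf 1\{\sum_{i\le t}(\mu^{x_i})^2\le D^2\}$ and

$$W=\sum_{t<T}a_tC_{t+1}+\Big(D^2-\sum_{t<T}a_t^2\Big)^{1/2}Z .$$

Successive conditioning gives $\mathbb E_0e^{\tau W-\tau^2D^2/2}=1$ for all real $\tau$. So $W\sim\mathcal N(0,D^2)$ under $\mathbb P_0$.

On $E$ we have $a_t=\mu^{x_t}$ for all $t$, so integrating out $Z$ shows that $\mathbb P_\mu(E)=\mathbb E_0[\mathbf 1_Ee^{W-D^2/2}]$. Among events of $\mathbb P_0$-probability $\Phi(s)$, this expectation is smallest for $\{W\le sD\}$, where it equals $\Phi(s-D)$. ∎

Let $a=(q-2/q)\sqrt d$ and $r=a\sqrt T$. Suppose, for a contradiction, that $\mathbb P_\mu(R_T\ge r)\le\delta$ whenever all gaps are at most $4r/T$. Choose an arm $y$ whose share of pulls $P=N_T^y/T$ satisfies $\mathbb E_0P\le1/K$.

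For $p\in(0,3/4]$, let $\bar p=\min\{p,1/2\}$ and $\Delta=r/((1-p)T)\le4r/T$. Give arm $y$ the mean $(1-\bar p)\Delta$ and every other arm the mean $-\bar p\Delta$. On the event $\{P\le p\}$ we have $R_T\ge r$ and

$$\sum_{t<T}(\mu^{x_t})^2=T\Delta^2\big[P(1-\bar p)^2+(1-P)\bar p^2\big]\le a^2U(p)^2,\qquad U(p)=\frac{\sqrt{\bar p(1-\bar p)}}{1-p}.$$

Lemma 6 gives $\mathbb P_0(P\le p)\le\Phi(aU(p)-q)$.

The function $U$ increases on $(0,1)$. Its inverse, extended by zero, is

$$\psi(w)=\begin{cases}0,&w\le0,\\ w^2/(1+w^2),&0\le w\le1,\\ 1-1/(2w),&w\ge1.\end{cases}$$

Thus $\mathbb P_0(P>p)\ge\mathbb P\big(\psi((q+Z)/a)>p\big)$. Integrating over $p\in(0,3/4]$,

$$\frac1K\ge\mathbb E\min\Big\{\frac34,\ \psi\Big(\frac{q+Z}a\Big)\Big\}. \tag{13}$$

The function $\psi$ is continuously differentiable, and $\psi''\ge-1$ on each piece. At $w_0=1/\sqrt d$ we have $\psi(w_0)=1/K$ and $\psi'(w_0)=2d^{3/2}/K^2\le2/3$. The quadratic

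$$\frac1K+\psi'(w_0)(w-w_0)-\frac12(w-w_0)^2$$

therefore lies below $\psi$. It also lies below $3/4$, since its maximum is at most $1/2+2/9$.

Insert this quadratic into (13), noting that $(q+Z)/a-w_0=(2/q+Z)/a$. After rearranging,

$$8\Big(\frac dK\Big)^2\Big(1-\frac2{q^2}\Big)\le1+\frac4{q^2}.$$

Since $d/K\ge1/2$, this forces $q^2\le8$. But $\delta\le10^{-3}$ gives $q>3$, a contradiction. ∎

### A.7 Proof of Theorem 3

We use the standard decomposition for upper confidence rules; see [12] and [13, Ch. 8]. Fix an arm $x$ with $\Delta_x>0$, and let $0<\alpha<\Delta_x/2$. If $x$ is pulled at a time $K\le t<T$ with $N_t^x=n$, then by Lemma 1 at least one of the following holds:

1. $I_t^1\le\mu^*-\alpha$;
2. $S_n^x\ge\alpha n$;
3. $n\le\max\{\lambda^2,\ b(T,1)^2/(\Delta_x-2\alpha)^2\}$.

For case 1, use $b(t,k)\ge g(t/(dk))$ and a union bound over the number $k$ of pulls of arm 1. The expected number of such times is at most

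$$\sum_{k\ge1}\int_0^\infty\exp\Big(-\tfrac12\big[\alpha\sqrt k+g(t/(dk))\big]^2\Big)\mathrm dt=\sum_{k\ge1}(K-1)\Big(k+\frac1{\alpha^2}\Big)e^{-\alpha^2k/2}<\infty .$$

The integral is evaluated by substituting $t=dk\,e^{s^2/2}$ on the range $t\ge dk$.

Each value of $n$ occurs at no more than one pull of $x$. Case 2 therefore contributes at most $\sum_ne^{-\alpha^2n/2}<\infty$ pulls in expectation. Case 3 contributes at most $\lambda^2+(2\gamma^2+2\ln T)/(\Delta_x-2\alpha)^2$ pulls. Hence

$$\limsup_{T\to\infty}\frac{\mathbb EN_T^x}{\ln T}\le\frac2{(\Delta_x-2\alpha)^2}.$$

Let $\alpha\to0$, multiply by $\Delta_x$, and sum over $x$. ∎
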